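# Sparse Linear Transformations for Condensing Two-Sided Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Bruck analyzed linear extraction from hidden Markov sources in which each bit has bounded bias given a past state and a future state. We ask what a fixed matrix can do if the states are removed, and we know only that each bit, given all the others, equals 1 with probability within $e/2$ of $1/2$. No matrix makes every such source nearly uniform. We show that one matrix can still concentrate almost all of the guaranteed Shannon entropy.

Let $H_e$ be the binary entropy of $(1-e)/2$. For fixed $e<1$, fixed small $\gamma>0$ and large $n$, an explicit matrix with $\gamma^{-O(1)}$ ones per row and column maps every such $n$-bit source to $m\ge(H_e-\gamma)n$ bits that are exponentially close to having min-entropy $(1-\gamma)m$. The rate $H_e$ is optimal, and the row weight must grow as a power of $1/\gamma$. A similar result holds for a suitable constant number of long blocks, each having constant min-entropy rate given the others. If the source is also subject to independent bit flips of any fixed positive rate, a matrix that need not be sparse produces nearly uniform bits at the same output rate. If the bias is bounded only given earlier bits, no matrix raises the worst-case Shannon entropy rate at all.

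**Index Terms:** Randomness condensers, linear transformations, sparse matrices, Santha–Vazirani sources.

## I. Introduction

The output of a physical random number generator needs post-processing, and at high bit rates this step must be simple. A natural choice is to multiply the raw sequence $X\in\{0,1\}^n$ by a fixed $n\times m$ binary matrix, giving $Y=XM$. Zhou and Bruck [1] studied this method for several source models. They measured its quality by the statistical distance

$$\rho(Y)=\frac12\sum_{y\in\{0,1\}^m}\bigl|P[Y=y]-2^{-m}\bigr|.$$

In their hidden Markov model, the bit $x_i$ is a function of a state $\theta_i$, and

$$P[x_{i_2}=1\mid\theta_{i_1},\theta_{i_3}]\in\left[\tfrac12-\tfrac e2,\ \tfrac12+\tfrac e2\right]\qquad(i_1<i_2<i_3).\tag{1}$$

They extract about $n\log_2\frac{2}{1+\sqrt e}$ bits. The model combines two assumptions: conditioning on states separates the bits, and each bit is unpredictable from both sides. Their proof uses the first assumption to return to independent bits. We ask what linear transformations can do with the second assumption alone.

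A source in which each bit has bounded bias given all the other bits is known as a strong Santha–Vazirani source. The original model [2] conditions only on earlier bits. Even the strong version admits no deterministic extractor [3]. The appropriate goal is therefore *condensing*, which means making the entropy of the output close to its length.

The closest result is due to Gavinsky and Pudlák [4]. Using syndromes of Hamming codes, they condense strong Santha–Vazirani sources to min-entropy rate $1-\gamma$ with no error. However, the fraction of the entropy that they keep tends to zero with $\gamma$.

Nonlinear condensers are known even for one-sided block sources [5], [6]. The construction of Goodman, Li and Zuckerman [6] keeps almost all the min-entropy and leaves a much smaller entropy gap than ours when there are many blocks. As we show below, linear maps cannot condense one-sided sources.

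Our main result is that two-sided unpredictability suffices for linear condensing at the optimal rate. No independence, Markov property or bound on the range of correlations is needed. The matrix is explicit, it serves all sources in the class at once, and each output bit is the sum of a constant number of input bits. The result extends to long blocks with arbitrary internal dependence. In particular, it applies to a suitable constant number of independent weak sources of constant entropy rate. We are not aware of an earlier seedless linear condenser that keeps almost all the entropy in that case either.

Section II reduces condensing to a property of sets. Section III defines the source models and states the results. Sections IV–VII contain the proofs, Section VIII discusses implementation, and Section IX concludes.

## II. Linear Transformations

Write $\mathbb F=\mathbb F_2$. Logarithms are to base 2, $H$ is Shannon entropy, and $h$ is the binary entropy function.

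We say that $Y\in\mathbb F^m$ has **gap $g$ with error $\epsilon$** if

$$P[Y\in B]\le\epsilon\quad\text{whenever }|B|\le2^{m-g}.$$

Fewer than $2^{m-g}$ values can have probability above $2^{g-m}$, so these values have total probability at most $\epsilon$. It follows that $Y$ is $\epsilon$-close to a distribution of min-entropy at least $m-g$, and that $H(Y)\ge(1-\epsilon)(m-g)$.

Our approach rests on a simple observation. A source whose blocks are unpredictable rarely lands in a set in which some block is nearly determined by the others. We will design $M$ so that the preimage of every small set is a union of such sets.

Consider strings $x=(x_1,\dots,x_r)\in(\mathbb F^b)^r$, and let $x_{-j}$ denote all blocks except the $j$th. A **$j$-line** is obtained by fixing $x_{-j}$ and letting $x_j$ vary. A set $S$ is **$t$-thin** if $S=S_1\cup\dots\cup S_r$, where each $S_j$ has at most $t$ points on every $j$-line. For a source $X$, put

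$$p_j(x)=P[X_j=x_j\mid X_{-j}=x_{-j}].$$

**Lemma 1.** *If $S$ is $t$-thin, then for every source $X$ and every $\ell$,*

$$P[X\in S]\le\sum_{j=1}^rP[p_j(X)>2^{-\ell}]+rt\,2^{-\ell}.$$

*Proof.* Conditioning on $X_{-j}$ gives $P[X\in S_j,\ p_j(X)\le2^{-\ell}]\le t2^{-\ell}$. Now sum over $j$. ∎

Thin decompositions can be found greedily.

**Lemma 2.** *Let $\mathcal P_1,\dots,\mathcal P_r$ be partitions of a finite set, and let $B$ be a subset. Suppose that every nonempty $A\subseteq B$ meets some class of some $\mathcal P_j$ in at least one and at most $t$ points. Then $B=\bigcup_jB_j$, where $B_j$ has at most $t$ points in each class of $\mathcal P_j$.*

*Proof.* Start with $A=B$, and repeatedly move such an intersection from $A$ to the corresponding $B_j$. A class is emptied when it is used, so it is used at most once. ∎

We will often split $Nr$ blocks into $N$ groups of $r$ blocks. Fixing all blocks outside group $i$ gives a copy of $(\mathbb F^b)^r$, which we call an **$i$-slab**. If each group is regarded as one long block, the $i$-slabs are the $i$-lines.

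**Lemma 3.**

*(a) The union of a $t$-thin set and a $t'$-thin set is $(t+t')$-thin.*

*(b) Every subset of $(\mathbb F^b)^r$ with at most $t^r$ points is $t$-thin.*

*(c) If $S=S_1\cup\dots\cup S_N$, and each $S_i$ meets every $i$-slab in a $t$-thin subset of that slab, then $S$ is $t$-thin.*

*Proof.* Part (a) is immediate.

For (b), by Lemma 2 it suffices to show that a nonempty set $A$ with more than $t$ points on every line that it meets satisfies $|A|>t^r$. This is clear for $r=1$. For $r>1$, the last block takes more than $t$ values on $A$. Each of the corresponding sections has the same property in $r-1$ blocks, so induction applies.

For (c), a block $j$ belongs to exactly one group $i$, and every $j$-line lies in exactly one $i$-slab. The decompositions in the different slabs can therefore be combined without increasing $t$. ∎

Call a linear map $F:(\mathbb F^b)^r\to\mathbb F^m$ **$(t,g)$-condensing** if $F^{-1}(B)$ is $t$-thin whenever $|B|\le2^{m-g}$. Write $F^{\oplus N}$ for the map that applies $F$ to each of $N$ groups separately.

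**Lemma 4.** *Let $F$ be $(t,g)$-condensing. If $S\subseteq(\mathbb F^m)^N$ is $2^{m-g}$-thin, then its preimage under $F^{\oplus N}$ is $t$-thin. In particular, $F^{\oplus N}$ is $(t,Ng)$-condensing.*

*Proof.* Let $S=\bigcup_iS_i$ be a thin decomposition. On an $i$-slab, the outputs of all other groups are fixed. The preimage of $S_i$ therefore meets the slab in a set $F^{-1}(B)$ with $|B|\le2^{m-g}$. Apply Lemma 3(c). The last statement follows from Lemma 3(b). ∎

Several earlier works are related to this approach. A random sparse matrix extracts from any one fixed source of sufficient min-entropy [7], but here the source may depend on the matrix. Li and Zhong [8] combined dimension expanders with the polynomial Freiman–Ruzsa theorem to obtain a constant number of linear maps, at least one of which raises the entropy rate of a given source of rate at most $1/2$. Li [9] turned these maps into a linear condenser with a constant-length seed.

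Our Lemma 6 is a version, for sets, of the basic step of [8], and we prove it in the full range needed here. The tree in Lemma 7 follows the pattern of [10]. Lemma 8 adapts the idea of repeated extraction [11], with larger and larger groups of blocks taking the place of fresh seeds.

## III. Source Models and Main Results

The parameters $\kappa,e,\gamma,q$ below are fixed. *Explicit* means computable in time polynomial in $n$. The constants in $\Omega(n)$ may depend on these parameters, while those in $\gamma^{-O(1)}$ are absolute.

### A. Two-Sided Block Sources

We call $X\in(\mathbb F^b)^r$ a **two-sided $(\kappa,\epsilon)$ source** if

$$P[p_j(X)>2^{-\kappa b}]\le\epsilon\quad\text{for every }j.$$

Independent blocks of min-entropy at least $\kappa b$ are an example, with $\epsilon=0$.

**Theorem 1.** *Let $0<\gamma<\kappa\le1$ and $\gamma\le\frac12$. There are integers $r_0\le\exp(\gamma^{-O(1)})$ and $b_0$ with the following property. Let $b\ge b_0$, let $r$ be a multiple of $r_0$, and put $n=rb$. Then there is an explicit $n\times m$ matrix $M$ such that:*

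1. *$m\ge(\kappa-\gamma)n$;*
2. *every row and column has at most $\gamma^{-O(1)}$ ones;*
3. *for every two-sided $(\kappa,\epsilon)$ source $X$, the output $XM$ has gap $\gamma m$ with error $r(\epsilon+2^{-\gamma b/4})$.*

Neither $r_0$ nor the number of ones depends on the block length $b$.

### B. Sources with Two-Sided Bias

Let $0<e<1$ and $H_e=h(\frac{1-e}2)$. A source $X=x_1\dots x_n$ has **two-sided bias $e$** if each bit, given any possible value of all the others, equals 1 with probability in $[\frac12-\frac e2,\frac12+\frac e2]$. If the states in (1) form a Markov chain, the resulting source has this property once the bits at its two ends are discarded.

**Theorem 2.** *Let $0<\gamma<H_e$ and $\gamma\le\frac12$. For all large $n$ there is an explicit $n\times m$ matrix $M$ with $m\ge(H_e-\gamma)n$ and at most $\gamma^{-O(1)}$ ones per row and column such that, for every source $X$ with two-sided bias $e$, the output $XM$ has gap $\gamma m$ with error $2^{-\Omega(n)}$.*

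### C. Noisy Sources

Let $0<q\le\frac12$. A **$q$-noise** is a sequence $Z\in\mathbb F^n$ of independent bits, independent of $X$, each equal to 1 with probability in $[q,1-q]$. Any fixed amount of such noise restores extraction in statistical distance.

**Theorem 3.** *Fix $q\in(0,\frac12]$.*

*(a) Let $e,\gamma$ be as in Theorem 2. For all large $n$ there is an explicit matrix $M'$ with at least $(H_e-\gamma)n$ columns such that*

$$\rho((X+Z)M')\le2^{-\Omega(n)}$$

*for every source $X$ with two-sided bias $e$ and every $q$-noise $Z$.*

*(b) Let $\kappa,\gamma$ be as in Theorem 1. There is an integer $r=r(\kappa,\gamma,q)$ such that, for all large $b$ and $n=rb$, an explicit matrix $M'$ with at least $(\kappa-\gamma)n$ columns satisfies*

$$\rho((X+Z)M')\le r\epsilon+2^{-\Omega(n)}$$

*for every two-sided $(\kappa,\epsilon)$ source $X$ and every $q$-noise $Z$.*

The matrices in Theorem 3 need not be sparse.

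### D. Worst-Case Sources

A source has **one-sided bias $e$** if the same bound on each bit holds given the earlier bits.

**Theorem 4.** *Let $M$ be any $n\times m$ binary matrix with $m\ge1$, and let $0<e<1$.*

*(a) Some source with two-sided bias $e$ has $H(XM)\le H_en$.*

*(b) Some source with two-sided bias $e$ has $\rho(XM)\ge e/2$.*

*(c) If every row of $M$ has at most $w$ ones, where $w\ge1$, then some source with two-sided bias $e$ has $H(XM)\le\bigl(1-\frac{e^2}{2w^2}\bigr)m$.*

*(d) Some source with one-sided bias $e$ has $H(XM)\le H_em$.*

### E. Comments

Theorem 4 is elementary, and it marks the limits of Theorem 2. By (a), the rate $H_e$ cannot be improved as $\gamma\to0$. Part (b) is the linear case of the impossibility result in [3], and it shows that Theorem 3(a) fails without noise. By (c), a gap of $\gamma m$ with vanishing error requires row weight at least about $e/\sqrt{2\gamma}$. By (d), conditioning on both sides is essential.

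## IV. Two-Sided Block Sources

The model includes hidden Markov sources with exponentially many states and no bound on the bias of individual bits.

**Example 1.** Suppose that, given everything generated earlier, the pair $(X_j,\theta_j)$ depends only on $\theta_{j-1}$. Suppose also that each state takes at most $2^{\delta b}$ values, and that $X_j$ has min-entropy at least $\kappa b$ given any value of $\theta_{j-1}$.

Given $(\theta_{j-1},\theta_j)$, the block $X_j$ is independent of the other blocks. It can be guessed from these two states with probability at most $2^{(\delta-\kappa)b}$. Hence $\mathbb E\,p_j(X)\le2^{(\delta-\kappa)b}$, and by Markov's inequality $X$ is a two-sided $(\kappa-2\delta,2^{-\delta b})$ source.

The construction has three steps. We first build a gate that raises the entropy rate slightly. A tree of these gates brings the rate close to one, but has a short output. Finally, we apply such trees at many scales to collect the remaining entropy.

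We use three published results. For $R\subseteq\mathbb F^L$, let $\mathcal E(R)$ be the number of solutions of $a+a'=a''+a'''$ in $R$.

* **Monotone expanders [12].** There are absolute constants $d_0$ and $\alpha>0$ such that, for every large $L$, there are explicit strictly increasing partial maps $\psi_1,\dots,\psi_{d_0}$ from $\{1,\dots,L\}$ to itself with $|\bigcup_i\psi_i(I)|\ge(1+\alpha)|I|$ whenever $|I|\le L/2$.
* **Balog–Szemerédi–Gowers theorem [14].** If $R$ is nonempty, $K\ge2$ and $\mathcal E(R)\ge|R|^3/K$, then some $R_0\subseteq R$ has $|R_0|\ge K^{-O(1)}|R|$ and $|R_0+R_0|\le K^{O(1)}|R_0|$.
* **Polynomial Freiman–Ruzsa theorem [15].** A nonempty set $R_0\subseteq\mathbb F^L$ with $|R_0+R_0|\le K|R_0|$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|R_0|$.

The last two results give an absolute constant $C_1\ge1$ with the following property.

> **(∗)** If $R$ is nonempty, $K\ge2$ and $\mathcal E(R)\ge|R|^3/K$, then there is a subspace $W$ with $|W|\le|R|$, one of whose cosets contains at least $|R|/K^{C_1}$ points of $R$.

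The next lemma is the standard passage from monotone expanders to dimension expanders [13].

**Lemma 5.** *There are absolute constants $d$ and $c_0>0$ such that, for every large $L$, there are explicit $L\times L$ matrices $T_1,\dots,T_d$ with at most one 1 in each row and column, for which every subspace $W\subseteq\mathbb F^L$ satisfies*

$$\max_i\ \dim(W+WT_i)-\dim W\ \ge\ c_0\min(\dim W,\ L-\dim W).$$

*Proof.* Take the maps $\psi_i$ together with their inverses, and put $c_0=\alpha/d_0$. For every set $I$, one of these maps sends at least $c_0\min(|I|,L-|I|)$ points of $I$ outside $I$. For $|I|\le L/2$ this follows from expansion. Otherwise, apply expansion to the complement of $I$ and use an inverse map.

For each of these maps $\psi$, let $T_\psi$ have ones at the positions $(i,\psi(i))$. Let $I(W)$ be the set of last nonzero positions of the nonzero vectors of $W$, so that $|I(W)|=\dim W$. If the last nonzero position of $v$ is $i$ and $\psi(i)$ is defined, then the last nonzero position of $vT_\psi$ is $\psi(i)$. Thus $I(W+WT_\psi)\supseteq I(W)\cup\psi(I(W))$, which gives the claim. ∎

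Put $D=d+3$, and define $D$ maps from $\mathbb F^L\times\mathbb F^L$ to $\mathbb F^L$ by

$$\pi_1(x,y)=x,\qquad\pi_2(x,y)=y,\qquad\pi_3(x,y)=x+y,\qquad\pi_{3+i}(x,y)=x+yT_i.$$

**Lemma 6.** *There is an absolute constant $c\in(0,\frac12]$ such that, for every large $L$, every nonempty $A\subseteq\mathbb F^{2L}$ with $|A|=2^{2a}$ satisfies*

$$\max_j\ \log|\pi_j(A)|\ \ge\ a+c\min(a,L-a)-1.$$

*Proof.* Let $Q=\max_j|\pi_j(A)|$ and $K=2Q^2/|A|$. Since $|A|\le Q^2$, we have $K\ge2$.

Delete the points of $A$ whose first coordinate occurs fewer than $Q/K$ times. The remaining set $A_1$ has at least $Q^2/K$ points. Put $R=\pi_1(A_1)$ and $R'=\pi_2(A_1)$. Then $|R|\ge|A_1|/Q\ge Q/K$.

At least $|A_1|^2/Q\ge Q^3/K^2$ ordered pairs of points of $A_1$ have the same image under $\pi_3$. Each pair gives a solution of $x+x'=y+y'$ with $x,x'\in R$ and $y,y'\in R'$. By the Cauchy–Schwarz inequality, the number of such solutions is at most

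$$\sqrt{\mathcal E(R)\,\mathcal E(R')}\le\sqrt{\mathcal E(R)\,Q^3}.$$

Hence $\mathcal E(R)\ge Q^3/K^4\ge|R|^3/K^4$.

By (∗), there are a subspace $W$ with $|W|\le Q$ and a coset $W+u$ that contains at least $Q/K^{4C_1+1}$ points of $R$. Let $A_2$ consist of the points of $A_1$ whose first coordinate lies in $W+u$. Then

$$|A_2|\ge Q^2/K_1,\qquad\text{where }K_1=K^{4C_1+2}.$$

Partition $A_2$ into sets $A^v$ according to the coset $W+v$ that contains the second coordinate. Put $s_v=|\pi_2(A^v)|$ and $s'_v=|\pi_3(A^v)|$. Different parts have disjoint images under both maps, so $\sum_vs_v\le Q$ and $\sum_vs'_v\le Q$. A point is determined by these two images, so $|A^v|\le s_vs'_v$. If $A_3$ is the largest part, then

$$\frac{Q^2}{K_1}\le\sum_v|A^v|\le|A_3|^{1/2}\sum_v\sqrt{s_vs'_v}\le|A_3|^{1/2}Q.$$

Thus $|A_3|\ge Q^2/K_1^2$. Since $A_3$ lies in a coset of $W\times W$, we also get $|W|\ge Q/K_1$.

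On this coset, every nonempty fiber of $\pi_{3+i}$ has $|W|^2/|W+WT_i|$ points. Therefore, for every $i$,

$$\frac{Q^2}{K_1^2}\le|A_3|\le Q\,\frac{|W|^2}{|W+WT_i|}\le Q^2\,\frac{|W|}{|W+WT_i|}.$$

Lemma 5 now gives $\min(\dim W,L-\dim W)\le(2/c_0)\log K_1$.

Both $\dim W$ and $a=\log Q-\frac12(\log K-1)$ lie in the interval $[\log Q-\log K_1,\ \log Q]$. With $C_2=(1+2/c_0)(4C_1+2)$, it follows that

$$\min(a,L-a)\le C_2\log K=C_2\bigl(2(\log Q-a)+1\bigr).$$

The lemma holds with $c=1/(2C_2)$. ∎

Define the gate $G_L:(\mathbb F^L)^D\to\mathbb F^{2L}$ by

$$G_L(v_1,\dots,v_D)=(0,v_1)+(v_2,0)+(v_3,v_3)+\sum_{i=1}^d(v_{3+i}T_i,\ v_{3+i}).$$

As $v_j$ varies, its summand runs once through the kernel of $\pi_j$. So $G_L$ maps each $j$-line bijectively onto a fiber of $\pi_j$. Each input bit affects at most two output bits, and each output bit depends on at most $D$ input bits.

**Lemma 7.** *Let $0<\eta\le\frac14$. There is an integer $k=O(\log(1/\eta))$ such that, for all $L\ge L_0(\eta)$, there is an explicit linear map*

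$$\Phi_L:(\mathbb F^L)^{D^k}\to\mathbb F^{2^kL}$$

*that is $(2^{\eta L},\ \eta2^kL)$-condensing. Its matrix has at most $2^k$ ones per row and at most $D^k$ ones per column.*

*Proof.* Put $\sigma_0=1-\eta$ and

$$\sigma_{i+1}=\sigma_i-\tfrac c2\min(\sigma_i,1-\sigma_i).$$

Let $k$ be the first index with $\sigma_k\le\eta$. While $\sigma_i\ge\frac12$, each step multiplies $1-\sigma_i$ by $1+c/2$. After that, each step multiplies $\sigma_i$ by $1-c/2$. Hence $k=O(\log(1/\eta))$. Choose $L_0\ge2/(c\eta)$ large enough for Lemma 6.

We first claim that, for $i<k$ and $L'\ge L_0$,

$$|B|\le2^{2\sigma_iL'}\quad\Longrightarrow\quad G_{L'}^{-1}(B)\text{ is }2^{\sigma_{i+1}L'}\text{-thin}.\tag{2}$$

Let $A\subseteq B$ be nonempty, with $|A|=2^{2a}$. By Lemma 6, some $\pi_j$ has a nonempty fiber in $A$ of size at most $2^{a-c\min(a,L'-a)+1}$. This exponent increases with $a$, and $a\le\sigma_iL'$. Since $\min(\sigma_i,1-\sigma_i)\ge\eta$ and $c\eta L'/2\ge1$, the exponent is at most $\sigma_{i+1}L'$.

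By Lemma 2, we can write $B=\bigcup_jB_j$, where $B_j$ has at most $2^{\sigma_{i+1}L'}$ points in each fiber of $\pi_j$. The sets $G_{L'}^{-1}(B_j)$ form the decomposition required in (2).

Now let $E_0$ be the identity on $\mathbb F^L$, and put

$$E_{i+1}=G_{2^iL}\circ E_i^{\oplus D}.$$

We show by induction on $i\le k$ that $E_i^{-1}(B)$ is $2^{\sigma_kL}$-thin whenever $|B|\le2^{\sigma_{k-i}2^iL}$. This is trivial for $i=0$.

For the inductive step, suppose that $|B|\le2^{\sigma_{k-i-1}2^{i+1}L}$. By (2), the set $G_{2^iL}^{-1}(B)$ is $2^{\sigma_{k-i}2^iL}$-thin. By Lemma 4 and the induction hypothesis, its preimage under $E_i^{\oplus D}$ is $2^{\sigma_kL}$-thin.

Take $\Phi_L=E_k$. The bounds on the number of ones follow from those for a single gate. ∎

Put $N=D^k$ and $\beta=(2/D)^k$. The output length of $\Phi_L$ is a fraction $\beta$ of its input length. This fraction is small, but it does not depend on $L$. We can therefore gain the same fraction again each time we pass to longer blocks.

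Let $b\ge L_0(\eta)$ and $L_\tau=N^\tau b$. Define a map $F_\tau$ on $N^\tau$ blocks of $b$ bits by

$$F_1=\Phi_b,\qquad F_{\tau+1}(x)=\bigl(F_\tau^{\oplus N}(x),\ \Phi_{L_\tau}(x)\bigr).\tag{3}$$

In the second component, each of the $N$ groups is treated as one block of $L_\tau$ bits. By induction, the output length of $F_\tau$ is $m_\tau=\tau\beta L_\tau$.

**Lemma 8.** *For every $\tau\ge1$, the map $F_\tau$ is $(t_\tau,\eta m_\tau)$-condensing, where*

$$t_\tau=\tau\,2^{((\tau-1)\beta+\eta)b}.$$

*Proof.* The case $\tau=1$ is Lemma 7. Assume the claim for $\tau$, and put $m^*=2^kL_\tau$. Let

$$B\subseteq\mathbb F^{Nm_\tau}\times\mathbb F^{m^*},\qquad|B|\le2^{(1-\eta)(Nm_\tau+m^*)}.$$

Write $B_y=\{z:(y,z)\in B\}$. Call $y$ *heavy* if $|B_y|>2^{(1-\eta)m^*}$, and *light* otherwise. We split $F_{\tau+1}^{-1}(B)$ according to whether $y=F_\tau^{\oplus N}(x)$ is heavy or light.

There are at most $2^{(1-\eta)Nm_\tau}$ heavy values. By Lemma 4, the heavy part is $t_\tau$-thin.

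For each light $y$, Lemma 7 gives

$$\Phi_{L_\tau}^{-1}(B_y)=S_{y,1}\cup\dots\cup S_{y,N},$$

where $S_{y,i}$ has at most $2^{\eta L_\tau}$ points in every $i$-slab. The light part is then $\bigcup_iS_i$, where

$$S_i=\bigl\{x:\ y=F_\tau^{\oplus N}(x)\text{ is light and }x\in S_{y,i}\bigr\}.$$

On an $i$-slab, only the output of group $i$ can change, so $y$ takes at most $2^{m_\tau}$ values there. Hence $S_i$ has at most

$$2^{m_\tau+\eta L_\tau}=\bigl(2^{(\tau\beta+\eta)b}\bigr)^{N^\tau}$$

points in the slab. The slab has $N^\tau$ free blocks of $b$ bits. By parts (b) and (c) of Lemma 3, the light part is $2^{(\tau\beta+\eta)b}$-thin.

Finally, $t_\tau+2^{(\tau\beta+\eta)b}\le t_{\tau+1}$, so Lemma 3(a) finishes the induction. ∎

*Proof of Theorem 1.* Take

$$\eta=\gamma/2,\qquad\tau=\lceil(\kappa-\gamma)/\beta\rceil,\qquad r_0=N^\tau,$$

and let $M$ be the matrix of $F_\tau^{\oplus r/r_0}$. It has $m=\tau\beta n\ge(\kappa-\gamma)n$ columns.

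We have $N=\gamma^{-O(1)}$ and $\tau\le2/\beta\le2N$, so $r_0\le\exp(\gamma^{-O(1)})$. Every column has at most $N$ ones. Every input bit enters $\tau$ trees, so every row has at most $\tau2^k\le2N$ ones.

By Lemmas 8 and 4, the map is $(t_\tau,\eta m)$-condensing. Since $(\tau-1)\beta<\kappa-\gamma$, for all large $b$ we have

$$t_\tau2^{-\kappa b}\le\tau2^{-\gamma b/2}\le2^{-\gamma b/4}.$$

Lemma 1 with $\ell=\kappa b$ now shows that $P[XM\in B]\le r(\epsilon+2^{-\gamma b/4})$ whenever $|B|\le2^{(1-\gamma)m}$. ∎

## V. Sources with Two-Sided Bias

A single bit of such a source may have min-entropy only $\log\frac2{1+e}$. Over a long block, however, the Shannon entropy governs the probability of a typical outcome.

**Lemma 9.** *Let $X$ have two-sided bias $e$, and fix $\kappa<H_e$. Any $r$ disjoint blocks of $b$ bits of $X$ form a two-sided $(\kappa,2^{-\Omega(b)})$ source.*

*Proof.* By averaging, the bound on each bit remains valid given any subset of the other bits. Fix the chosen blocks other than block $j$, and reveal the bits of block $j$ in order. By the chain rule, $-\log p_j(X)$ is a sum of $b$ terms. Each term lies in $[0,\log\frac2{1-e}]$ and has conditional mean at least $H_e$. By Azuma's inequality, the sum is less than $\kappa b$ with probability at most $2^{-\Omega(b)}$. ∎

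*Proof of Theorem 2.* Apply Theorem 1 with $\kappa=H_e-\gamma/3$ and with $\gamma/3$ in place of $\gamma$. Take $r=r_0$ and $b=\lfloor n/r\rfloor$, and add zero rows for the unused bits. For large $n$,

$$m\ge(H_e-2\gamma/3)\,rb\ge(H_e-\gamma)n.$$

Since $r$ is constant, Lemma 9 shows that the error is $2^{-\Omega(n)}$. ∎

## VI. Noisy Sources

A small gap can be removed by adding an independent variable whose nontrivial parities all have small bias. This masking argument is standard; see, for example, [16]. To use it, we pass to output parities that involve many input bits.

**Lemma 10.** *Suppose that $XM\in\mathbb F^m$ has gap $g$ with error $\epsilon$. Let the columns of $M'$ be a basis of a subspace of the column space of $M$, and suppose that this subspace has minimum distance at least $\delta n$. Then, for every $q$-noise $Z$,*

$$\rho((X+Z)M')\le\epsilon+2^{g/2-2q\delta n}.$$

*Proof.* Write $M'=MJ$, where the $m\times m'$ matrix $J$ has independent columns. Put $Y=XM$. Let $f(y)=P[Y=y]$ if this probability is at most $2^{g-m}$, and let $f(y)=0$ otherwise. The total mass $\mu$ of $f$ is at least $1-\epsilon$. With $\hat f(v)=\sum_yf(y)(-1)^{y\cdot v}$, Parseval's identity gives

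$$\sum_v\hat f(v)^2=2^m\sum_yf(y)^2\le2^g.$$

Let $\nu(z)=P[(X+Z)M'=z,\ f(Y)>0]$. For $u\ne0$, the vector $M'u^T$ has weight at least $\delta n$. Since $Z$ is independent of $X$,

$$|\hat\nu(u)|\le|\hat f(Ju^T)|\,(1-2q)^{\delta n}\le|\hat f(Ju^T)|\,2^{-2q\delta n}.$$

The vectors $Ju^T$ are distinct. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sum_z\bigl|\nu(z)-\mu2^{-m'}\bigr|\le\Bigl(\sum_{u\ne0}\hat\nu(u)^2\Bigr)^{1/2}\le2^{g/2-2q\delta n}.$$

The omitted mass adds at most $1-\mu\le\epsilon$ to the statistical distance. ∎

*Proof of Theorem 3.* There is a $\delta=\delta(\gamma)>0$ such that, for all large $n$, there is an explicit linear code $\mathcal C\subseteq\mathbb F^n$ of codimension at most $\gamma n/2$ and distance at least $\delta n$. A shortened high-rate Justesen code [17] is one example.

Put $\gamma'=\min(\gamma/6,\ q\delta)$. For (a), let $M$ be given by Theorem 2 with parameter $\gamma'$, and write $\kappa=H_e$. For (b), let $M$ be given by Theorem 1 with parameter $\gamma'$ and $r=r_0$. In both cases the gap is $g=\gamma'm$.

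The uniform source belongs to both classes, with $\epsilon=0$ in the second. For large $n$ its error is below 1, so $\operatorname{rank}M>m-g$. In particular, $m\le2n$ and $g\le2\gamma'n$.

Let the columns of $M'$ be a basis of the intersection of $\mathcal C$ with the column space of $M$. Their number is at least

$$m-g-\gamma n/2\ge(\kappa-3\gamma'-\gamma/2)n\ge(\kappa-\gamma)n.$$

Since $g/2\le q\delta n$, Lemma 10 bounds $\rho((X+Z)M')$ by the error of $XM$ plus $2^{-q\delta n}$. This proves both parts. ∎

## VII. Worst-Case Sources

*Proof of Theorem 4.* For (a), take independent bits, each equal to 1 with probability $(1-e)/2$.

For (c), let $v_1,\dots,v_m$ be the columns of $M$. Put $\chi_j(x)=(-1)^{x\cdot v_j}$ and $\lambda=e/w$, and let

$$P[X=x]\ \propto\ \prod_{j=1}^m\bigl(1+\lambda\chi_j(x)\bigr).$$

Flipping one bit changes at most $w$ factors. It therefore changes the probability by a factor of at most

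$$\Bigl(\frac{1+\lambda}{1-\lambda}\Bigr)^w\le\frac{1+e}{1-e},$$

because $\log\frac{1+s}{1-s}$ is convex on $[0,1)$ and vanishes at 0. Thus $X$ has two-sided bias $e$.

Let $a$ be the mean of $\chi_j$ under the distribution in which the $j$th factor is omitted. Expanding the remaining product into characters shows that $a\ge0$. With the factor restored, the mean of $\chi_j$ is $(a+\lambda)/(1+a\lambda)\ge\lambda$. Every output bit therefore has entropy at most $h(\frac{1-\lambda}2)\le1-\lambda^2/2$. Part (c) follows by subadditivity.

For (b), use the same construction with the first column alone and $w=1$. The first output bit is then 0 with probability at least $(1+e)/2$.

For (d), choose a basis $u_1,\dots,u_s$ of the column space whose last nonzero positions $i_1,\dots,i_s$ are distinct. Let $\xi_1,\dots,\xi_s$ be independent bits, each equal to 1 with probability $(1-e)/2$. Generate $X$ from left to right. At position $i_j$, choose the bit that makes $X\cdot u_j=\xi_j$. At every other position, use a fresh fair bit.

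This source has one-sided bias $e$. Its output $XM$ is a function of $(\xi_1,\dots,\xi_s)$, so $H(XM)\le H_es\le H_em$. ∎

Weak noise does not repair the one-sided case. For the source in (d), with independent flips of probability $q$, we have $H((X+Z)M)\le H_em+h(q)n$. Extraction with vanishing statistical distance then forces

$$\frac mn\le\frac{h(q)}{1-H_e}+o(1).$$

This bound tends to zero with $q$, whereas the rate in Theorem 3 does not depend on $q$.

## VIII. Implementation

For fixed $\gamma$, the matrices of Theorems 1 and 2 can be applied with $O(n)$ two-input XOR gates in constant depth. All layers in (3) read the raw input, so they can be evaluated in parallel.

The block construction also need not be rebuilt when the estimate of $\kappa$ changes. Build $\lceil1/\beta\rceil$ layers and order the columns by layer. The first $\tau$ layers are parallel copies of $F_\tau$, so a different $\kappa$ only changes how many columns are kept.

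We have not optimized the constants. The number of blocks $r_0$ is large, and these results are asymptotic.

## IX. Conclusion

If the hidden states are removed from the model of [1] and only two-sided unpredictability is kept, one explicit sparse matrix still concentrates almost all of the guaranteed entropy. Table I summarizes the results.

**Table I. Performance of one fixed matrix on a whole class of sources**

| Source class | Output rate approached | Guarantee | Ones per row and column |
|---|---|---|---|
| Two-sided blocks, with $r,b$ as in Theorem 1 | $\kappa$ | Gap $\gamma m$, error $r(\epsilon+2^{-\gamma b/4})$ | $\gamma^{-O(1)}$ |
| Two-sided bias $e$ | $H_e$ (optimal) | Gap $\gamma m$, error $2^{-\Omega(n)}$ | $\gamma^{-O(1)}$ |
| Two-sided bias $e$, with fixed noise $q>0$ | $H_e$ | $\rho\le2^{-\Omega(n)}$ | Unrestricted |
| One-sided bias $e$ | Any | Worst-case entropy at most $H_em$ | Any |

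Three questions remain open. Can a linear map achieve a constant gap for sources with two-sided bias at every rate below $H_e$? Does Theorem 1 hold when the blocks have unequal entropies and only their sum is known? Do the sparse random matrices of [1] work for all two-sided sources at once?
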